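# In analytic systems with plastic impacts, decoupled limbs yield unbiased gradients through grazing if contacts degenerate one at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frictionless mechanical systems with analytic data, decoupled limbs, plastic impacts, and bounded trajectories. Suppose that no two limbs are ever simultaneously at rest with contact force and force rate both zero. We show that the number of contact events is then locally bounded, and that trajectory outcomes are locally subanalytic and of class $W^{1,p}$ for some $p>1$, even through grazing. Consequently, gradients computed with saltation matrices are unbiased under compactly supported parameter noise with bounded density. An arbitrarily small periodic force enforces the hypothesis on any compact set of parameters. Without the hypothesis, two limbs can make infinitely many contacts in finite time.

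## 1 Introduction

A legged robot changes gait by adding and removing footfalls, and a hand changes grasp by adding and removing fingers. Pace and Burden [PB16] showed that decoupled limbs make trajectory outcomes differentiable when contacts are *reordered*. They assumed that trajectories do not graze and have finitely many contact events. However, a contact is typically *created* or *destroyed* by passing through a graze, where the outcome need not even be Lipschitz.

An algorithm that selects behaviors must therefore cross points where no derivative exists. It needs the derivative at the remaining points to account for the whole change in the outcome, so that the average of the gradient is the gradient of the average. Continuity does not ensure this, as the Cantor function shows. Nor does the analysis of a single graze, since nearby trajectories might have arbitrarily many events.

We establish this property for frictionless systems with analytic data, decoupled limbs, plastic impacts, and bounded trajectories. We require that no two limbs be *flat* at once, meaning at rest with contact force and force rate both zero. Grazing is allowed, and the absence of Zeno behavior is a conclusion.

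The requirement is vacuous for one contact. For any number of limbs, an arbitrarily small periodic force enforces it on a compact parameter set. It cannot be dropped from our bound on the number of events.

### 1.1 Organization

Sec. 2 gives the model and Sec. 3 the assumptions. Sec. 4 states the results, Sec. 5 discusses their scope, and Sec. 6 proves them.

### 1.2 Relation to prior work

Existence, uniqueness, and continuous dependence are due to Ballard [Bal00]; our Lemma 1 is a variant of his Thm. 20. The differentiability results of [PB16, PB17] exclude grazing and Zeno trajectories. The square-root singularity at a graze is classical [Nor91], as are saltation matrices [AG58, KPZJ24] and the use of dither [ZS76].

Sussmann [Sus82] and Shen [She10] bounded the number of switchings in piecewise analytic systems whose state is continuous in time. We use the standard zero-counting combination of Rolle's theorem with a Noetherian chain of Lie derivatives. The new step is Lemma 2, which carries that argument across impacts.

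Suh et al. [SSZT22] proved that pathwise gradients are unbiased for locally Lipschitz dynamics and can be biased for discontinuous dynamics. Grazing falls between these cases. Scheffler et al. [SJSC26] note that a graze can give an integrable singularity. Their gradient formula assumes finitely many smooth pieces and an integrable gradient. We derive finiteness and integrability from the continuous-time dynamics.

## 2 Mechanical systems with plastic unilateral constraints

Fix a horizon $T>0$ and an open set $P\subset\mathbb R^m$ of parameters. The configuration $q=(q_0,\dots,q_n)\in\mathbb R^d$ consists of a body $q_0$, possibly empty, and $n$ limbs. The constraints are $a_j(q)\ge0$ for $j=1,\dots,n$. Write
$$x_j=a_j(q),\qquad v_j=Da_j(q)\dot q .$$
All data, including the initial state, may depend on $\theta\in P$.

A *trajectory* is a Lipschitz curve $q$ with $x\ge0$, whose velocity is left-continuous and of bounded variation, such that
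$$M(q)\,d\dot q=\Big(f(t,q,\dot q)+c(q,\dot q)\dot q+\sum_j u_j(t)Da_j^\top\Big)dt+\sum_j Da_j^\top d\mu_j, \tag{1a}$$
$$v_j(t^+)=\max\{v_j(t),0\}\quad\text{whenever }x_j(t)=0. \tag{1b}$$
Here $M$ is the positive definite mass matrix, $c$ its Coriolis matrix, and $f$ the effort. The reaction $\mu_j$ is a nonnegative measure carried by $\{t:x_j(t)=0\}$. The input $u$ is fixed, and may be taken to be zero except in Thm. 3.

**Definition 1 (flights and stops).** A *flight* of limb $j$ is a connected component of $\{t\in[0,T]:x_j(t)>0\}$. The limb *stops* at $t$ if $x_j(t)=0$ and $v_j(t)\le0$. For $t>0$ the second condition follows from the first.

**Definition 2 (outcome).** Given a running cost $\ell$, the *outcome* is
$$\Phi(\theta)=\Big(q(T),\ \dot q_0(T),\ \int_0^T\ell(t,q,\dot q)\,dt\Big).$$

## 3 Assumptions

### 3.1 Analytic data

**Assumption 1 (analytic data).** The functions $M,a,f,u,\ell$ and the initial state are real analytic in all their arguments, including $\theta$. The initial configuration satisfies the constraints, $|u_j|\le1$, and $Da_j\ne0$ wherever $a_j=0$.

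### 3.2 Decoupled limbs

**Assumption 2 (decoupled limbs).** The mass matrix is $M=\operatorname{diag}(M_j(q_j))_{j=0}^n$. For $j\ge1$, the constraint $a_j$ involves no configuration block other than $q_j$, and the effort $f_j$ involves no velocities other than $\dot q_0$ and $\dot q_j$.

This is implied by Assumption 3 of [PB16]. It lets us separate the variables that jump from those that do not. Set
$$G_j=Da_jM_j^{-1}Da_j^\top,\qquad e_j=\frac{M_j^{-1}Da_j^\top}{G_j+a_j^2},\qquad w_j=\dot q_j-e_jv_j .$$
The denominator is positive by Assumption 1. With $d\Lambda_j=G_jd\mu_j$, the reaction changes $\dot q_j$ by $e_jd\Lambda_j$ and $v_j$ by $d\Lambda_j$. It therefore leaves $w_j$ unchanged.

Let $y$ collect $t,\theta,q,\dot q_0,w_1,\dots,w_n$ and the accumulated cost. We describe the state by the redundant coordinates $z=(v,y)$. Substituting $\dot q_j=w_j+e_jv_j$ turns (1a) into
$$\dot y=h(v,y),\qquad dv_j=b_j(v_j,y)\,dt+d\Lambda_j . \tag{2}$$
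The functions $h$ and $b_j$ are analytic in the independent variables $(v,y)$. Each $x_j$ is a function of $y$, and $\dot x_j=v_j$.

For a contact mode $J\subset\{1,\dots,n\}$, let $F_J$ be the vector field obtained from the unconstrained one by adding $-e_jb_j$ to $\ddot q_j$ for $j\in J$. Let $R_I$ be the map that replaces $\dot q_j$ by $w_j$ for $j\in I$. Both are analytic. Where $x_j=0$ for all $j\in I$, the map $R_I$ sets these $v_j$ to zero and fixes $y$.

### 3.3 Existence, uniqueness, and boundedness

Under Assumption 2, the active constraints are independent, and (1b) projects the velocity onto the admissible cone in the kinetic metric. For such systems with analytic data, each initial state has a unique maximal trajectory. It exists for all time if the kinetic metric is complete and the effort grows at most linearly [Bal00, Thms. 8 and 10].

**Assumption 3 (bounded trajectories).** For each compact $\Theta\subset P$, the trajectories with $\theta\in\Theta$ and analytic inputs $|u_j|\le1$ exist on $[0,T]$ and have uniformly bounded states.

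### 3.4 Regular trajectories

Define
$$\beta_j(y)=b_j(0,y),\qquad \beta_j'(z)=D\beta_j(y)\,h(v,y).$$
Along every trajectory, $\beta_j$ is Lipschitz in time with derivative $\beta_j'$. While limb $j$ rests on its constraint, its contact force is $-\beta_j/G_j$.

**Definition 3 (flat limb).** Limb $j$ is *flat* at $z$ if $x_j=v_j=\beta_j=\beta_j'=0$.

**Definition 4 (regular trajectory).** For the trajectory with parameter $\theta$, let
$$\Gamma(\theta)=\{R_Iz(t):\ t\in[0,T],\ I\text{ a possibly empty set of limbs that stop at }t\}.$$
The trajectory is *regular* if at most one limb is flat at each state of $\Gamma(\theta)$. We write $P_{\rm reg}$ for the set of such $\theta$.

**Remark 1.** Any number of limbs may simultaneously land, graze with nonzero acceleration, or lift off with nonzero force rate. One limb at a time may be degenerate to any order, including infinite order. Nothing is assumed about the number of events. If $n=1$, then $P_{\rm reg}=P$.

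## 4 Gradients through grazing contact

When a set $I$ of limbs lands with nonzero speeds, the associated saltation matrix is
$$\Xi=DR_I+\frac{(F^+-DR_I\,F^-)\,Dx_j}{v_j},\qquad j\in I, \tag{3}$$
where $F^-$ and $F^+$ are the vector fields just before and just after the impact. Throughout, *subanalytic* means globally subanalytic. The facts we need about this class are listed in Sec. 6.3.

**Theorem 1 (regularity through grazing).** *Under Assumptions 1–3, the set $P_{\rm reg}$ is open. On every compact box $\Theta\subset P_{\rm reg}$:*

*(a) The number of flights is bounded uniformly in $\theta$.*

*(b) The flow $(t,\theta)\mapsto(q,\dot q)$ is subanalytic on $[0,T]\times\Theta$, and $\Phi$ is subanalytic and Hölder continuous.*

*(c) Outside a closed subanalytic set of lower dimension, $\Phi$ is analytic. There, $D\Phi$ is obtained by integrating the variational equations and applying (3) at impacts with nonzero speed. An impact at time $0$ contributes $DR_I$ instead. No other event needs a correction.*

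*(d) For some $p>1$ we have $\Phi\in W^{1,p}$ on the interior of $\Theta$. That is, the derivative in (c) lies in $L^p$ and equals the distributional derivative of $\Phi$.*

**Remark 2 (proof sketch).** A limb that rises from rest and returns must have been pulled up and then pushed down. These two forces dominate the effect of the flight on the limb's own future load, so Rolle's theorem can be iterated across impacts. Many short flights would then force zeros in many derivatives of the load, which analyticity forbids. Limbs that are not flat change mode only a few times, so this argument is needed for just one limb. Once the number of flights is bounded, the flow has a finite description in terms of analytic functions.

Let $g$ be a $C^1$ function of the outcome, and let $\xi$ have a bounded, compactly supported density $\rho$. Define
$$\Psi(\theta)=\mathbb E\,g(\Phi(\theta+\xi)).$$

**Theorem 2 (unbiased gradients).** *Under Assumptions 1–3, let $\Theta$ be compact with $\Theta+\operatorname{supp}\rho\subset P_{\rm reg}$. Then, for every $\theta\in\Theta$,*
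$$\nabla\Psi(\theta)=\mathbb E\,\nabla(g\circ\Phi)(\theta+\xi), \tag{4}$$
*and the integrand has a uniformly bounded $p$-th moment for some $p>1$.*

*If $\rho$ is also smooth, consider the iteration $\theta_{k+1}=\theta_k-k^{-1}\nabla(g\circ\Phi)(\theta_k+\xi_k)$ with independent samples $\xi_k$. Almost surely on the event that the iterates remain in $\Theta$, the values $\Psi(\theta_k)$ converge and $\liminf|\nabla\Psi(\theta_k)|=0$.*

The next result does not assume regularity.

**Theorem 3 (regularity by dither).** *Under Assumptions 1–3, let $\Theta\subset P$ be compact. There is $L>0$ such that, for $0<\sigma\le1$ and $\omega\ge L/\sigma$, the input*
$$u_j(t)=\sigma\sin(\omega t+j\pi/n)$$
*makes every trajectory with $\theta\in\Theta$ regular. As $\sigma\to0$, the resulting outcomes $\Phi_\sigma$ converge uniformly on $\Theta$ to the outcome $\Phi$ for $u=0$, for any such choice of $\omega$. If $\rho$ is smooth and $\theta+\operatorname{supp}\rho\subset\Theta$, then*
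$$\nabla\Psi(\theta)=\lim_{\sigma\to0}\mathbb E\,\nabla(g\circ\Phi_\sigma)(\theta+\xi).$$

Finally, "at most one flat limb" cannot be relaxed to "at most two" in Thm. 1(a,b).

**Theorem 4 (Zeno with two flat limbs).** *On the time interval $[-1,0]$, consider two unit masses with plastic constraints $x_1,x_2\ge0$ and efforts*
$$f_1=x_2-t^2,\qquad f_2=x_1-t^2. \tag{5}$$
*Start them with zero velocity at $(x_1,x_2)=(\theta^2/2,0)$. For some $\theta\in(0,1)$, the trajectory has infinitely many flights, although it is regular on $[-1,-\varepsilon]$ for every $\varepsilon\in(0,1)$. In particular, the flow is not subanalytic.*

**Remark 3.** System (5) can be realized within the narrower class of [PB16]. Take body coordinates with $\ddot r_0=0$, $\ddot r_1=\dot x_1$, $\ddot r_2=\dot x_2$, and limb efforts $f_1=\dot r_2-r_0^2$, $f_2=\dot r_1-r_0^2$. Suitable initial conditions give $r_0\equiv t$ and $\dot r_j\equiv x_j$.

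## 5 Discussion

### 5.1 Implications for optimization and learning

Event-driven simulators compute derivatives of the kind in Thm. 1(c), and these are now used to train locomotion policies [ZLM26]. Under the hypotheses of Thm. 2, their average is the exact gradient of the smoothed objective, even when the samples have different numbers of footfalls. No boundary term is needed where contacts appear or disappear.

### 5.2 Grazing contact

Thm. 1(d) can fail for $p=2$. Take a unit mass with $x\ge0$, effort $1$, $x(0)=\frac12-\theta$, and $\dot x(0)=-1$. For $0<\theta<\frac12$ it lands at time $1-\sqrt{2\theta}$, so
$$x(2)=\tfrac12\big(1+\sqrt{2\theta}\big)^2 .$$
The derivative is not square integrable near $\theta=0$. Thus the unbiased estimator (4) can have infinite variance.

### 5.3 Decoupled limbs

With coupled limbs, outcomes can jump [PB16, Fig. 1], and pathwise gradients miss jumps [SSZT22]. We omit terminal limb velocities from $\Phi$ for the same reason: they jump when an impact crosses time $T$. For a single contact, Assumption 2 is no restriction, since the whole mechanism can be treated as one limb.

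### 5.4 Zeno phenomena

Thm. 4 shows that Zeno behavior requires neither restitution nor inertial coupling. It does not show that (4) fails. We leave open whether (4) holds at irregular parameters without dither. Our proofs also give no explicit value for $p$ or for the number of flights, and no bounds that are uniform as $\sigma\to0$.

### 5.5 Restitution and friction

Neither is covered. With positive restitution, an ordinary bouncing ball already violates Thm. 1(a).

## 6 Appendix: Proofs

### 6.1 Limits of trajectories

Let $C$ bound $|b_j|$ along a trajectory. The measure $\Lambda_j\ge0$ is carried by the stops of limb $j$. At a stop $v_j\le0$, and its right limit there is zero. Hence, for $s\le t$,
$$\begin{aligned}
&|v_j(t)-v_j(s)|\le C(t-s)&&\text{if limb $j$ does not stop in }[s,t),\\
&|v_j(t)|\le C(t-s)\ \text{ and }\ v_j(s)\le C(t-s)&&\text{if it does.}
\end{aligned} \tag{6}$$
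Also $\Lambda_j([0,T))=v_j(T)-v_j(0)-\int_0^Tb_j\,dt$. So trajectories that stay in a fixed compact set have uniformly bounded total variation.

**Lemma 1 (continuous dependence).** *Let $\theta_k\to\theta\in P$, and let inputs $u^k\to u$ uniformly, all satisfying Assumption 1. Then $y^k\to y$ uniformly, and every limit of states $z_k\in\Gamma(\theta_k)$ lies in $\Gamma(\theta)$.*

*Proof.*

1. By the Arzelà–Ascoli and Helly theorems, along a subsequence $y^k$ converges uniformly, while $v^k$ and $\Lambda^k_j([0,t))$ converge pointwise. Take the left-continuous version of the limit. It satisfies (2) by dominated convergence, with $x\ge0$ and with $\Lambda_j\ge0$ carried by $\{x_j=0\}$.

2. By (6), $\max\{v_j^k,0\}$ increases at rate at most $C$. In the limit this gives $v_j(t^+)\le\max\{v_j(t),0\}$. If $x_j(t)=0$ and $t<T$, the reverse inequality follows from $\Lambda_j\ge0$ and $x_j\ge0$. So (1b) holds. By uniqueness, the limit is the trajectory for $(\theta,u)$, and hence the whole sequence $y^k$ converges.

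3. Let $z_k=R_{I_k}z^k(t_k)$ converge to $(\nu,y(t))$. Choose a continuity point $s<t$ of $v$, or $s=0$ if $t=0$. The second alternative of (6) also holds for a velocity that has been reset at $t_k$. Letting $k\to\infty$, we find for each $j$ that one of the following holds:
   - $|\nu_j-v_j(s)|\le C(t-s)$;
   - $x_j$ vanishes somewhere in $[s,t]$, $|\nu_j|\le C(t-s)$, and $v_j(s)\le C(t-s)$.

   Now let $s\uparrow t$. Either $\nu_j=v_j(t)$, or $\nu_j=0$ and limb $j$ stops at $t$. ∎

### 6.2 Counting flights

A flight is *inside* an open interval $W\subset(0,T)$ if its closure lies in $W$. Such a flight starts from rest and ends on the constraint. At most two other flights of the same limb meet $W$.

**Lemma 2 (Rolle's theorem across impacts).** *Let $C\ge1$ and $\delta\le1/(4C)$, and let $W\subset(0,T)$ be an open interval of length at most $\delta$. Fix a trajectory, a limb $j$, and $k\ge1$. Let $B_0(t)=\beta_j(y(t))$, and let $B_1,\dots,B_k$ be bounded measurable functions on $W$, with $B_0,\dots,B_{k-1}$ Lipschitz. Suppose that almost everywhere on $W$,*
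$$|b_j-B_0|\le C|v_j|,\qquad |\dot B_i-B_{i+1}|\le C|v_j|\quad(0\le i<k). \tag{7}$$
*If limb $j$ has more than $k$ flights inside $W$, then there is a compact interval $H\subset W$ on which each of $B_0,\dots,B_k$ takes both signs, and*
$$\int_H|v_j|\le4\delta^2\max_H|B_0|. \tag{8}$$

*Proof.*

1. *One flight.* Let $(s,s')$ be a flight inside $W$. Then $v_j(s^+)=0$, $v_j(s')\le0$, and $\int_s^{s'}v_j=0$. So $v_j$ attains a peak $V>0$ at some $t_*\in(s,s')$, and
$$\int_s^{s'}|v_j|=2\int_s^{s'}\max\{v_j,0\}\le2(s'-s)V. \tag{9}$$
During the flight $\dot v_j=b_j$. Since $2C\delta\le\frac12$, (7) and (9) give
$$\int_s^{t_*}B_0\ge V/2,\qquad \int_{t_*}^{s'}B_0\le-V/2 .$$
The flight therefore contains a time where $B_0\ge V/(2\delta)$, followed by a time where $B_0\le-V/(2\delta)$.

2. *The fastest flights.* Select the $k+1$ flights inside $W$ with the largest peaks. This is possible even if there are infinitely many, because a peak is at most a constant times the length of its flight. Step 1 gives times $\tau_1<\dots<\tau_{2k+2}$ at which $B_0$ alternates in sign. Put $H=[\tau_1,\tau_{2k+2}]$.

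   A flight that meets $[\tau_l,\tau_{l+1}]$ is either a selected flight containing one of these two times, or an unselected flight inside $W$. In both cases its peak is at most $2\delta\max\{|B_0(\tau_l)|,|B_0(\tau_{l+1})|\}$. The flights inside $W$ have total length at most $\delta$, and $v_j=0$ almost everywhere outside flights. Summing (9) gives
$$\int_{\tau_l}^{\tau_{l+1}}|v_j|\le4\delta^2\big(|B_0(\tau_l)|+|B_0(\tau_{l+1})|\big).$$
The same sum over all flights that meet $H$ gives (8).

3. *Induction.* We claim that for each $i\le k$ there are $2k+2-i$ times in $H$ at which $B_i$ is nonzero and alternates in sign, with consecutive times $\tau<\tau'$ satisfying
$$C\int_\tau^{\tau'}|v_j|\le\tfrac12\big(|B_i(\tau)|+|B_i(\tau')|\big). \tag{10}$$
Step 2 proves this for $i=0$, since $4C\delta^2\le\frac14$.

   Suppose it holds for some $i<k$ with times $\tau_l$, and put $m_l=|B_i(\tau_l)|+|B_i(\tau_{l+1})|$. By (7) and (10), the integral of $B_{i+1}$ over $[\tau_l,\tau_{l+1}]$ has the sign of $B_i(\tau_{l+1})$ and modulus at least $m_l/2$. Choose $r_l\in(\tau_l,\tau_{l+1})$ where $B_{i+1}$ has that sign and modulus at least $m_l/(2\delta)$. These signs alternate, and
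$$C\int_{r_l}^{r_{l+1}}|v_j|\le\tfrac12(m_l+m_{l+1})\le\delta\big(|B_{i+1}(r_l)|+|B_{i+1}(r_{l+1})|\big).$$
Since $\delta\le\frac12$, the claim holds for $i+1$. At least two times remain at every stage, so each $B_i$ takes both signs. ∎

**Proposition 1 (uniform bound).** *Let $K$ be a compact set of states, at each of which at most one limb is flat. The trajectories that stay in $K$ on $[0,T]$ have a uniformly bounded number of flights.*

*Proof.* Fix $z^*\in K$. We first find a bounded neighborhood $U$ of $z^*$ and $\delta>0$ with the following property: if a trajectory stays in $U$ during an open interval $W$ of length at most $\delta$, then a uniformly bounded number of flights meet $W$. The first inequality in (7) holds on $U$ for a suitable $C$, and we always take $\delta\le1/(4C)$.

1. *Limbs that are not flat at $z^*$.* For such a limb $i$, shrink $U$ so that one of $x_i,v_i,\beta_i,\beta_i'$ has a fixed sign and is bounded away from zero. If it is $x_i$ or $v_i$, no flight of this limb is inside $W$. Otherwise, Lemma 2 with $k=1$ and $B_1=\beta_i'$ shows that at most one is.

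   So at most three flights of limb $i$ meet $W$. The endpoints of all these flights divide $W$ into at most $6n+1$ open intervals $W'$. On each $W'$, every such limb is either airborne throughout or at rest throughout.

2. *The flat limb.* Suppose limb $j$ is flat at $z^*$; it is the only one. On $W'$, the vector $Y=(y,(v_i)_{i\ne j})$ is Lipschitz and satisfies $\dot Y=X_J(v_j,Y)$. Here $J$ is the set of other limbs at rest, and the analytic map $X_J$ is given by $\dot y=h$, $\dot v_i=0$ for $i\in J$, and $\dot v_i=b_i$ otherwise. Define analytic functions of $Y$ by
$$B_0=\beta_j,\qquad B_{i+1}=DB_i\cdot X_J(0,Y).$$
The ring of analytic germs at $Y^*$ is Noetherian. So, for some $k\ge1$, there are analytic $c_i$ with
$$B_k=\sum_{i<k}c_iB_i\quad\text{near }Y^*.$$
Shrink $U$ and enlarge $C$ so that, for each of the finitely many $J$, this identity holds on $U$, $\sum|c_i|\le C$, and (7) holds along trajectories. The last is possible because $X_J(v_j,Y)-X_J(0,Y)=O(|v_j|)$.

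   Suppose limb $j$ has more than $k$ flights inside $W'$. Take $H$ from Lemma 2 and put $S=\max_{i<k}\max_H|B_i|>0$. For each $i<k$, the function $B_i$ has a zero in $H$, and $|\dot B_i|\le CS+C|v_j|$ there. By (8),
$$S\le C\delta S+4C\delta^2S\le S/2,$$
a contradiction. So at most $k+2$ flights of limb $j$ meet each $W'$. This proves the local property.

3. *Covering.* Cover $K$ by finitely many such neighborhoods. Choose $\eta>0$, smaller than each of their $\delta$'s, so that every subset of $K$ of diameter at most $\eta$ lies in one of them. Let $\operatorname{var}(t)$ be the variation of $z$ on $[0,t]$. By Sec. 6.1, it is at most a constant $V_0$ independent of the trajectory.

   The sets $\{t:i\eta\le\operatorname{var}(t)<(i+1)\eta\}$ partition $[0,T]$ into at most $1+V_0/\eta$ intervals. On each, the trajectory stays in one neighborhood. Each has length at most $\eta$, because time is a coordinate of $z$. Every flight meets the interior of one of these intervals, so the local property gives the bound. ∎

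### 6.3 Proof of Thm. 1 (regularity through grazing)

We use the following facts [BM88, DM96].

- **(S1)** Subanalytic sets include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under products, finite Boolean operations, and projections, and hence under first-order definitions.
- **(S2)** Given finitely many subanalytic sets and functions in a box, one can remove a closed subanalytic set of lower dimension so that finitely many open components remain. On each component, membership in each set is constant, and each function defined there is analytic.
- **(S3)** In a subanalytic family of functions on an interval, each member is $C^2$ and convex or concave on each of a uniformly bounded number of open subintervals. These cover all but finitely many points.
- **(S4)** A continuous subanalytic function on a compact set is Hölder continuous (Łojasiewicz's inequality).

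*Openness and (a).* The set of states with two flat limbs is closed. By Lemma 1 and Assumption 3, the irregular parameters therefore form a closed subset of $P$. For the same reasons, $\bigcup_{\theta\in\Theta}\Gamma(\theta)$ is compact. Proposition 1 bounds the number of flights by some $N$.

*(b).* Enclose these states in a compact box $K$, in the coordinates $(t,\theta,q,\dot q,\text{cost})$, with $\theta\in\Theta$. Let $\phi_J$ be the flow of $F_J$. The pairs $(s,z)\in[0,T]\times K$ whose $F_J$-orbit stays in $K$ up to time $s$ form a compact subset of the domain of $\phi_J$. Cover this subset by finitely many compact boxes in that domain. By (S1), the subset and the restriction of $\phi_J$ to it are subanalytic. The map $R$ that resets all stopping limbs is also subanalytic on $K$.

For $t>0$, we claim that $z$ is the state at time $t$ for parameter $\theta$ exactly when there are $r\le2N+1$, modes $J_1,\dots,J_r$, times $0=t_0<\dots<t_r=t$, and states $z_0,\dots,z_r$ such that:

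- $z_0$ is the initial state for $\theta$, and $z_r=z$;
- the arc $\phi_{J_l}(s,Rz_{l-1})$, $0\le s\le t_l-t_{l-1}$, stays in $K$ and ends at $z_l$;
- along this arc, $x\ge0$, and $x_j=0$ and $b_j\le0$ for all $j\in J_l$.

Cutting the trajectory at the endpoints of its flights gives such a list. Conversely, such a list defines a trajectory. Its reactions are $-b_j\,dt\ge0$ along arcs with $j\in J_l$, together with nonnegative impulses at the resets. Law (1b) holds at the times $t_l$ by construction. It holds between them because a nonnegative $C^1$ function has zero derivative at an interior zero. Uniqueness proves the claim.

The claim is a first-order definition, so the flow and $\Phi$ are subanalytic by (S1). Lemma 1 shows that $\Phi$ is continuous. By (S4), it is Hölder with some exponent $\alpha\in(0,1)$.

*(c).* Let $0=t_0<\dots<t_r=T$ be the cuts at the endpoints of flights. Let $I_l$ be the set of limbs with $x_j(t_l)=0$ and $v_j(t_l)<0$. These data depend subanalytically on $\theta$. By (S2), outside a closed set of lower dimension, $r$, $J_l$, and $I_l$ are locally constant and the $t_l$ are analytic. There $\Phi$ is a composition of analytic maps.

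Differentiating $z(t_l^+)=R_{I_l}z(t_l)$ with respect to $\theta$ gives
$$\delta z^++F^+\delta t_l=DR_{I_l}\,(\delta z^-+F^-\delta t_l).$$
For $l=0$ we have $\delta t_0=0$. Now let $0<l<r$. If $j\in I_l$, differentiating $x_j(t_l)=0$ gives $\delta t_l=-Dx_j\,\delta z^-/v_j$, which yields (3).

If $I_l$ is empty, the state is continuous at $t_l$. A limb that changes mode there has $x_j=v_j=0$. Its resting side forces $b_j\le0$, and its airborne side forces $b_j\ge0$. Thus $b_j=0$, so $F^+=F^-$ and $\delta z^+=\delta z^-$.

*(d).* Let $\psi$ be a component of $\Phi$, restricted to a segment parallel to a coordinate axis. On each interval $(s_0,s_1)$ given by (S3), the derivative $\psi'(s)$ lies between the slopes of the chords from $s$ to the two endpoints. Hence
$$|\psi'(s)|\le C\min\{s-s_0,\ s_1-s\}^{\alpha-1}.$$
For $1\le p<1/(1-\alpha)$, this bounds $\int|\psi'|^p$ uniformly over all such segments. Since $\psi$ is continuous and piecewise $C^1$ with integrable derivative, it is absolutely continuous. Fubini's theorem and integration by parts along the segments give (d). ∎

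### 6.4 Proof of Thm. 2 (unbiased gradients)

Cover $\Theta+\operatorname{supp}\rho$ by the interiors of finitely many boxes in $P_{\rm reg}$. By Thm. 1 and the chain rule, $g\circ\Phi$ belongs to $W^{1,p}$ on their union for some $p\in(1,2]$.

Weak differentiation commutes with convolution. The convolution of an integrable function with a bounded kernel is continuous. Hence $\Psi$ is $C^1$ near $\Theta$ and (4) holds. The $p$-th moment is at most $\sup\rho\cdot\|\nabla(g\circ\Phi)\|_{L^p}^p$.

If $\rho$ is smooth, extend $\Psi$ from a neighborhood of $\Theta$ to a smooth function with compact support. Its first-order Taylor remainder for an increment $\zeta$ is at most $C\min\{|\zeta|,|\zeta|^2\}\le C|\zeta|^p$. So, while $\theta_k\in\Theta$,
$$\mathbb E[\Psi(\theta_{k+1})\mid\theta_1,\dots,\theta_k]\le\Psi(\theta_k)-k^{-1}|\nabla\Psi(\theta_k)|^2+C'k^{-p}.$$
Stop the process when it leaves $\Theta$. Then
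$$\Psi(\theta_k)+\sum_{i<k}i^{-1}|\nabla\Psi(\theta_i)|^2+C'\sum_{i\ge k}i^{-p}$$
is a supermartingale that is bounded below, so it converges almost surely. On the event that the process never stops, it follows that $\sum k^{-1}|\nabla\Psi(\theta_k)|^2<\infty$ and that $\Psi(\theta_k)$ converges. Since $\sum k^{-1}=\infty$, the claim follows. ∎

### 6.5 Proof of Thm. 3 (regularity by dither)

By Assumption 3, one compact set contains $\Gamma(\theta)$ for all $\theta\in\Theta$ and all the inputs considered. The input adds $G_ju_j(t)$ to $\beta_j$, and it adds uniformly bounded terms to $h$. On this compact set, therefore,
$$\beta_j'=G_j\dot u_j+O(1),$$
uniformly in $\sigma$ and $\omega$. Where $x_j=0$, the function $G_j$ is bounded away from zero. So a flat limb must have $|\dot u_j|\le L_0$, with $L_0$ independent of $\sigma$ and $\omega$.

The phases of two different limbs are at least $\pi/n$ apart modulo $\pi$. At any time, at least one of the two therefore has $|\dot u_j|\ge\sigma\omega\sin(\pi/2n)$. Any $L>L_0/\sin(\pi/2n)$ gives regularity.

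Uniform convergence follows from Lemma 1 and the compactness of $\Theta$. Finally, Thm. 2 gives
$$\mathbb E\,\nabla(g\circ\Phi_\sigma)(\theta+\xi)=-\int g(\Phi_\sigma(\theta+\zeta))\,\nabla\rho(\zeta)\,d\zeta,$$
and the right side converges to $\nabla\Psi(\theta)$. ∎

### 6.6 Proof of Thm. 4 (Zeno with two flat limbs)

The efforts are affine in the state, so Assumptions 1–3 hold. If both limbs are flat, then $x=0$ and $\beta_j=-t^2=0$. So every trajectory is regular before time $0$.

1. *A bound.* While $x_1,x_2\le2$, the positive part of each velocity grows at rate at most $2$. Hence $x_j\le\frac12+(t+1)^2\le\frac32$ on $[-1,0]$ for all $\theta\in[0,1]$.

2. *Two sets of parameters.* Define the disjoint sets
$$\mathcal A=\{\theta\in[0,1]:x(0)\ne0\},\qquad \mathcal R=\{\theta\in[0,1]:x\equiv0\text{ near }t=0\}.$$
Remaining at rest is a trajectory, so $0\in\mathcal R$. Since $dv_1\ge-t^2dt$, the parameter $\theta=1$ gives $x_1(0)\ge\frac12-\frac14$. So $1\in\mathcal A$. The set $\mathcal A$ is open in $[0,1]$ by Lemma 1.

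3. *The set $\mathcal R$ is open.* Suppose $x\equiv0$ on $[-3\varepsilon,0]$, with $0<\varepsilon\le\frac13$. For nearby parameters, Lemma 1 gives $x_j<\varepsilon^4/4$ on that interval. Both efforts are then at most $-\varepsilon^2/2$ on $[-3\varepsilon,-\varepsilon]$. A limb airborne throughout $(-3\varepsilon,-\varepsilon)$ would have height at least $\varepsilon^4/4$ at the midpoint. So each limb stops in that interval, and its negative effort keeps it at rest until $-\varepsilon$. By uniqueness, both limbs remain at rest afterward.

4. *A parameter in neither set.* Since $[0,1]$ is connected, some $\theta\in(0,1)$ lies outside $\mathcal A\cup\mathcal R$. Then $x(0)=0$. Suppose this trajectory has finitely many flights. Just before time $0$, each limb is then airborne throughout or at rest throughout, and at least one is airborne.

   Suppose limb $i$ is airborne and the other rests. A nonnegative reaction requires $x_i\le t^2$, so $x_i(0)=v_i(0)=0$. But $\ddot x_i=-t^2$ then gives $x_i=-t^4/12<0$, which is impossible.

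   Suppose both limbs are airborne, and let $s$ be the later starting time of their final flights. One limb $j$ starts from rest on its constraint at $s$; if $s=-1$, take $j=2$. Let $i$ be the other limb. On $(s,0)$, the acceleration of limb $j$ is $\psi=x_i-t^2$, and by Step 1,
$$\ddot\psi=x_j-t^2-2<0,\qquad\psi(0)=0 .$$
Since limb $j$ rises from rest, $\psi$ is positive at times arbitrarily close to $s$. Concavity makes it positive on all of $(s,0)$. Hence $x_j(0)>0$, a contradiction.

So the trajectory has infinitely many flights. A subanalytic subset of a line has finitely many components, so the flow is not subanalytic. ∎
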